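\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{d_{\mathrm v}}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\vo}{\boldsymbol{\omega}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\mutriv}{\mu_{\mathrm{triv}}}
\newcommand{\muT}{\mu_{\mathrm T,W}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Benefit of Compressing Log-Likelihood Ratios\\ in LP Decoding of Regular LDPC Codes}
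\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a $(\dv,\dc)$-regular low-density parity-check code, $3\le\dv<\dc$, is used on the binary-input Gaussian channel, and that a map $\mu$ is applied to the normalized log-likelihood ratios before linear programming decoding. Which maps allow an exponentially small block error probability? Feldman, Koetter, and Vontobel showed that truncation does, for large degrees and SNRs, and that the identity does not. We answer the question for all odd non-decreasing maps that are positive somewhere in $(0,1)$. A positive error exponent is achievable at large SNR if and only if
\[
 \int_1^\infty\Big(\frac{\mu(x)}{x^{\beta}}\Big)^{\frac{2}{2-\beta}}\frac{dx}{x}<\infty,
 \qquad\text{where}\quad
 \beta=\frac{2\log(\dv-1)}{\log\big((\dv-1)(\dc-1)\big)} .
\]
In particular, the map need not be bounded. For maps of at most linear growth, large SNR, and large block length, we also determine the logarithm of the error probability of a typical random regular code up to constant factors, and we show that no code with the same degrees achieves a better order. For truncation at level $W\ge1$ and small noise power $\sigma^2$, the error exponent has order $\sigma^{-2}W^{2-2/\beta}$. For maps that are concave on the positive axis, the criterion and the dependence on the block length remain valid at every noise level below the decoder's threshold.
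\end{abstract}

\section{Introduction}
\label{sec:intro}

Under linear programming (LP) decoding~\cite{FWK}, the transmitted codeword of a low-density parity-check (LDPC) code competes with pseudo-codewords as well as with codewords. A pseudo-codeword can place much of its weight on few positions. Large noise values in these positions then defeat the decoder, even if the rest of the received word is typical. It can therefore pay to reduce large log-likelihood ratios (LLRs) before decoding. This paper determines how strongly they must be reduced, and how much is gained. We work in the setup of Feldman, Koetter, and Vontobel~\cite{FKV}.
\begin{itemize}
\item The code has length $n$ and a $(\dv,\dc)$-regular Tanner graph, so its rate is at least $1-\dv/\dc$. Throughout, the degrees are fixed and satisfy $3\le\dv<\dc$. A \emph{family} is a sequence of such graphs of increasing length.
\item The bits are sent as $\pm1$ over an additive white Gaussian noise channel with noise power $\sigma^2$. The LLRs are normalized so that, for the all-zeros codeword, $\lambda_i=1+\sigma Z_i$ with independent standard Gaussian $Z_i$.
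\item An odd map $\mu:\R\to\R$ is applied to each LLR, and the LP decoder receives the vector $\mu(\vl)$. Examples are the trivial map $\mutriv(x)\defeq x$, the sign map, and the thresholding map $\muT(x)\defeq\max\{-W,\min\{x,W\}\}$.
\item The block error probability is denoted by $P_\mu(n)$. Ties count as errors. A family has a \emph{positive error exponent} if $\liminf_n-\frac1n\log P_\mu(n)>0$.
\end{itemize}

Koetter and Vontobel~\cite{KV03,VK05} constructed pseudo-codewords which force $-\log P_{\mutriv}(n)=O(n^\beta)$, where
\[
 \beta\defeq\frac{2\log(\dv-1)}{\log\big((\dv-1)(\dc-1)\big)}<1 .
\]
The main theorem of~\cite{FKV} states that, for every finite $W\ge1$ and every rate below one, some regular family has a positive error exponent under $\muT$ when $\sigma$ is small. Its proof builds on~\cite{FMSSW} and takes $\dv>16W+8$. The authors attribute the gain to the bounded range of the modified LLRs.

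Is a bounded range really needed? We show that it is not. For odd non-decreasing maps that are positive somewhere in $(0,1)$, the exact condition for a positive error exponent at large SNR is
\begin{equation}
 \int_1^\infty\Big(\frac{\mu(x)}{x^{\beta}}\Big)^{\frac{2}{2-\beta}}\frac{dx}{x}<\infty .
 \label{eq:test}
\end{equation}
This holds for all degrees $3\le\dv<\dc$, and one family serves all maps. For $(3,6)$-regular codes we have $\beta\approx0.602$, so it suffices to take the square root of the LLR magnitudes. For maps of at most linear growth, the partial integrals in~\eqref{eq:test} determine $-\log P_\mu(n)$ for this family up to constant factors, again at large SNR. This gives the order of the error exponent of thresholding as a function of $W$. For concave maps, the restriction to large SNR can be replaced by the assumption that the noise is below the decoder's threshold.

Several later works are close to ours. For graphs of logarithmic girth, bounds of the form $\exp(-n^{c})$, $c<1$, were proved in explicit noise ranges by Koetter and Vontobel~\cite{KV06}, by Arora, Daskalakis, and Steurer~\cite{ADS}, and by Halabi and Even~\cite{HE}. Bazzi and Audah~\cite{BA}, building on~\cite{FMSSW,Vid}, showed that with expansion above $2/3$ a small fraction of the positions carries only a small fraction of the weight of a pseudo-codeword. For such graphs this already makes the degree in~\cite{FKV} independent of $W$, but such expansion is impossible for $\dv=3$. Guruswami, Manohar, and Mosheiff~\cite{GMM} proved related $\ell_p$-spread properties for real kernels of sparse random matrices of large enough degree. Our main tool is a bound of this kind that is tight up to a constant factor for every set size. The criterion~\eqref{eq:test} needs this precision, since it is sensitive to logarithmic factors. The exponent $\beta/2$ in our bound also occurs in the bound of Bazzi, Ghazi, and Urbanke~\cite{BGU} on the edge weights of acyclic dual witnesses. Saturation under belief propagation is studied in~\cite{KRI}.

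Sec.~\ref{sec:lp} recalls LP decoding. Sec.~\ref{sec:cc} derives a lower bound on the error probability from the canonical completion. Sec.~\ref{sec:main} states the main results, and Secs.~\ref{sec:spread} and~\ref{sec:proof} prove them.

\section{LP Decoding}
\label{sec:lp}

We identify the variable nodes with $[n]\defeq\{1,\dots,n\}$, write $N(\cdot)$ for neighbor sets, and put $\omega(S)\defeq\sum_{i\in S}\omega_i$. The LP decoder minimizes $\ip{\mu(\vl)}{\vo}$ over the fundamental polytope, which is the intersection of the convex hulls of the single parity-check codes. Since $\mu$ is odd, the symmetry of this polytope lets us assume that the all-zeros codeword was sent~\cite{FWK}. The cone generated by the polytope consists of the vectors $\vo\ge\mathbf 0$ with
\begin{equation}
 \omega_i\le\omega\big(N(j)\setminus\{i\}\big)\qquad\text{for all checks $j$ and all }i\in N(j),
 \label{eq:cone}
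\end{equation}
see~\cite{FWK,VK05}. Let $\Omega$ be the set of vectors in this cone with $\omega([n])=1$. Define the \emph{margin} of $\vf\in\R^n$ by
\[
 m(\vf)\defeq\min_{\vo\in\Omega}\ip{\vf}{\vo}.
\]
The decoder succeeds if and only if $m(\mu(\vl))>0$. The function $m$ is concave, and it is non-decreasing and $1$-Lipschitz in each coordinate. Moreover, $m(s\vf+t\one)=s\,m(\vf)+t$ for $s\ge0$ and $t\in\R$.

We will use the abbreviations
\[
 a\defeq\dv-1,\qquad q\defeq\dc-1,\qquad b\defeq aq,\qquad \gamma\defeq\frac\beta2,\qquad p\defeq\frac1{1-\gamma}=\frac{2}{2-\beta}.
\]
Thus $a=b^\gamma$ and $q=b^{1-\gamma}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the degrees. The symbol $\asymp$ means equality up to such constant factors. Finally, $x_+\defeq\max\{x,0\}$, and $Q$ is the standard Gaussian tail function.

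\section{The Canonical Completion and Large LLRs}
\label{sec:cc}

In this section we bound $P_\mu(n)$ from below for every regular Tanner graph. We first specify the maps and the quantity in terms of which the bound is stated.

\begin{definition}
A map $\mu$ is \emph{admissible} if it is odd, non-decreasing, and positive at some point of $(0,1)$. Scaling does not affect the decoder, so we always normalize $\mu(1)=1$. For $H\ge2$, let $\cM_H$ be the set of admissible maps with $\mu(1-1/H)\ge1/H$ and $\mu(x)\le Hx$ for all $x\ge1$. An admissible map is called \emph{concave} if it is concave on $[0,\infty)$.
\end{definition}

Every admissible map of at most linear growth lies in some $\cM_H$, and then $|\mu(x)|\le H(1+|x|)$. Every concave map lies in $\cM_2$. The trivial, sign, and thresholding maps are concave.

\begin{definition}
For admissible $\mu$ and $1\le X\le\infty$, let
\[
 I_\mu(X)\defeq1+\int_1^X\Big(\frac{\mu(x)}{x^\beta}\Big)^{p}\,\frac{dx}{x}.
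\]
Let $D=D_\mu(n)$ be the unique solution in $[1,n]$ of
\begin{equation}
 D\cdot I_\mu\big(\sqrt D\big)^{(2-\beta)/\beta}=n,
 \qquad\text{equivalently}\qquad
 (D/n)^\gamma\, I_\mu\big(\sqrt D\big)^{1-\gamma}=1 .
 \label{eq:D}
\end{equation}
\end{definition}

The ratio $D_\mu(n)/n$ is bounded away from zero if $I_\mu(\infty)<\infty$, and it tends to zero otherwise. For $\mu\in\cM_H$ we have $I_\mu(X)\le CH^pX^{(1-\beta)p}$, and therefore
\begin{equation}
 D_\mu(n)\ge c_H\,n^\beta
 \label{eq:Dlarge}
\end{equation}
with $c_H>0$ depending only on $H$ and the degrees. We also need a discrete version of $I_\mu$. Put
\[
 u_k\defeq a^{-k}\mu(b^{k/2}),\qquad J_K\defeq\sum_{k=0}^Ku_k^p .
\]
We have $u_0=1$, and $u_k/a\le\mu(x)/x^\beta\le a\,u_{k+1}$ for $b^{k/2}\le x\le b^{(k+1)/2}$. Hence
\begin{equation}
 c\,I_\mu(b^{K/2})\le J_K\le C\,I_\mu(b^{(K+1)/2})\qquad(K\ge0).
 \label{eq:IJ}
\end{equation}

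\begin{definition}[Canonical completion~\cite{KV03}]
Fix a variable node as the root, and let \emph{tier} $t$ consist of the nodes at distance $t$ from it. Put $\tilde\omega_i\defeq q^{-t}$ if $i$ is in tier $2t$, and $\tilde\omega_i\defeq0$ if $i$ is not connected to the root. The \emph{canonical completion} is $\vo\defeq\tilde\vo/\tilde\omega([n])$.
\end{definition}

Entries adjacent to a common check differ by a factor of at most $q$, so $\vo\in\Omega$.

\begin{lemma}
\label{lem:cc}
Number the variable nodes so that the canonical completion is non-increasing. Then $\omega([s])\ge c\,(s/n)^\gamma$ for all $s\in[n]$.
\end{lemma}

\begin{proof}
If $\tilde\omega_s=0$, then $\omega([s])=1$. Otherwise $\tilde\omega_s=q^{-\tau}$ for some $\tau\ge0$, and $\tilde\omega([s])\ge sq^{-\tau}$. Let $v_t$ be the size of tier $2t$. Then $v_0=1$, $v_1\le2b$, and $v_{t+1}\le bv_t$ for $t\ge1$. Also $v_{\tau-1}\le s$ if $\tau\ge1$. So $v_{\tau+h}\le\min\{2b^{h+1}s,n\}$ for all $h\ge0$, and
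\[
 \tilde\omega([n]\setminus[s])\le q^{-\tau}\sum_{h\ge0}\min\{2bs\,a^h,\ nq^{-h}\}\le C\,sq^{-\tau}(n/s)^\gamma .
\]
In the last step we split the sum at $h=\log_b(n/s)$ into two geometric series. It follows that $\tilde\omega([n])\le C(n/s)^\gamma\,\tilde\omega([s])$.
\end{proof}

\begin{theorem}
\label{th:lower}
Consider any $(\dv,\dc)$-regular Tanner graph with canonical completion $\vo$. For every admissible $\mu$, every $\sigma>0$, and every $Y\ge1$,
\[
 P_\mu(n)\ \ge\ \exp\Big(-CY^{1/\gamma}(1+\sigma^{-2})D_\mu(n)\Big)\cdot\Pr\Big[\sum_i\omega_i\,\mu(\lambda_i)_+\le Y\Big].
\]
\end{theorem}

\begin{proof}
We distribute a noise energy of order $R\defeq MD$ over many amplitudes. Here $M\defeq C_0Y^{1/\gamma}$, and the constant $C_0\ge4b$ is chosen below. The bound $Q(y)\ge e^{-y^2-2}$ for $y\ge0$ gives
\begin{equation}
 \Pr[\lambda_i\le-x]\ge\exp\big(-(2+4\sigma^{-2})x^2\big)\qquad(x\ge1).
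 \label{eq:tail}
\end{equation}
If $R>n$, the claim follows from~\eqref{eq:tail}, because the decoder fails when all $\lambda_i\le-1$. So let $R\le n$.

Put $K\defeq\lceil\log_bD\rceil$ and $R_k\defeq Ru_k^p/J_K$ for $0\le k\le K$. Discard all $k$ with $R_k<b^k$. Their $R_k$ sum to at most $2b^K\le2bD\le R/2$. For each remaining $k$, let $r(k)\ge0$ be the integer with $b^{r(k)+k}\le R_k<b^{r(k)+k+1}$. Among indices with the same $r(k)$, keep only the largest, and call the set of kept indices $\mathcal L$. This last step reduces the sum of the $b^{r(k)+k}$ by a factor of at most two. Hence
\begin{equation}
 \frac{R}{4b}\le\sum_{k\in\mathcal L}b^{r(k)+k}\le R .
 \label{eq:budget}
\end{equation}

With the numbering of Lemma~\ref{lem:cc}, let $f_i\defeq\max\{b^{k/2}:k\in\mathcal L,\ i\le b^{r(k)}\}$, where the empty maximum is $0$. The vector $\vf$ is non-increasing, its non-zero entries are at least $1$, and $\|\vf\|_2^2\le R$. Summation by parts and Lemma~\ref{lem:cc} give
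\[
 \ip{\mu(\vf)}{\vo}\ge c\,n^{-\gamma}\sum_{s=1}^n\mu(f_s)\big(s^\gamma-(s-1)^\gamma\big)
 \ge c\,n^{-\gamma}\sum_{k\in\mathcal L}a^{r(k)}\mu(b^{k/2}).
\]
For the second inequality we used the ranges $b^{r(k)-1}<s\le b^{r(k)}$, which are disjoint and contained in $[n]$. Since $u_k=(R_kJ_K/R)^{1-\gamma}$,
\[
 a^{r(k)}\mu(b^{k/2})=b^{\gamma(r(k)+k)}u_k\ge b^{r(k)+k}(J_K/R)^{1-\gamma}.
\]
By~\eqref{eq:budget}, \eqref{eq:IJ}, and~\eqref{eq:D}, we obtain $\ip{\mu(\vf)}{\vo}\ge c(R/n)^\gamma J_K^{1-\gamma}\ge cM^\gamma$. This exceeds $Y$ if $C_0$ is large enough.

Let $F$ be the support of $\vf$. If $\lambda_i\le-f_i$ for all $i\in F$, and if $\sum_{i\notin F}\omega_i\mu(\lambda_i)_+\le Y$, then $\ip{\mu(\vl)}{\vo}<0$ and the decoder fails. These two events are independent. By~\eqref{eq:tail}, the first has probability at least $\exp(-(2+4\sigma^{-2})R)$. The second contains the event in the statement.
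\end{proof}

For $\mu\in\cM_H$ we have $\E\,\mu(\lambda_i)_+\le H(2+\sigma)$. Taking $Y=2H(2+\sigma)$ and using Markov's inequality, we get
\begin{equation}
 -\log P_\mu(n)\le C\big(H(2+\sigma)\big)^{1/\gamma}(1+\sigma^{-2})\,D_\mu(n)
 \label{eq:converse}
\end{equation}
for every $(\dv,\dc)$-regular Tanner graph.

\section{Thresholding and Compressing}
\label{sec:main}

We will match~\eqref{eq:converse} on graphs where no pseudo-codeword is much more concentrated than Lemma~\ref{lem:cc} requires.

\begin{definition}
A $(\dv,\dc)$-regular Tanner graph is \emph{$A$-spread} if
\[
 \omega(S)\le A\,(|S|/n)^{\gamma}\qquad\text{for all }\vo\in\Omega\text{ and }S\subseteq[n].
\]
A family is \emph{well-spread} if all its graphs are $A$-spread for the same $A$.
\end{definition}

\begin{theorem}
\label{th:spread}
For all $3\le\dv<\dc$ there is a constant $A$ such that a uniformly random $(\dv,\dc)$-regular Tanner graph is $A$-spread with probability tending to one as $n\to\infty$.
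\end{theorem}

\begin{proof}
See Sec.~\ref{sec:spread}.
\end{proof}

For a given family, the \emph{threshold} $\sigma^*(\mu)$ is the supremum of all $\sigma$ for which $P_\mu(n)\to0$. The following two theorems are our main results.

\begin{theorem}
\label{th:test}
Let $3\le\dv<\dc$, and let $\mu$ be admissible.
\begin{itemize}
\item[(a)] If $I_\mu(\infty)=\infty$, then $\frac1n\log P_\mu(n)\to0$ for every $(\dv,\dc)$-regular family and every $\sigma>0$.
\item[(b)] If $I_\mu(\infty)<\infty$, then every well-spread family has a positive error exponent for all sufficiently small $\sigma$. If $\mu$ is also concave, this holds for all $\sigma<\sigma^*(\mu)$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{th:order}
Let $3\le\dv<\dc$, and consider a well-spread family with constant $A$.
\begin{itemize}
\item[(a)] For every $H\ge2$ there are $\sigma_0,c,C,n_0>0$, depending only on $\dv,\dc,A,H$, such that
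\begin{equation}
 c\,\frac{D_\mu(n)}{\sigma^2}\ \le\ -\log P_\mu(n)\ \le\ C\,\frac{D_\mu(n)}{\sigma^2}
 \label{eq:order}
\end{equation}
for all $\mu\in\cM_H$, $\sigma\le\sigma_0$, and $n\ge n_0$.
\item[(b)] For every $\sigma<\sigma^*(\mutriv)$ there are finite $W_0,c,C,n_0>0$, depending on $\sigma$ and the family, such that~\eqref{eq:order} holds for all maps $\muT$ with $W_0\le W\le\infty$ and all $n\ge n_0$.
\item[(c)] For every concave $\mu$ and every $\sigma<\sigma^*(\mu)$, the bounds~\eqref{eq:order} hold for $n\ge n_0$, with $c,C,n_0$ depending on $\mu$, $\sigma$, and the family.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Ths.~\ref{th:test} and~\ref{th:order}]
See Sec.~\ref{sec:proof}.
\end{proof}

For the thresholding map we obtain a sharp form of the theorem of~\cite{FKV}.

\begin{corollary}
\label{cor:W}
For a well-spread family there are $\sigma_0,n_0>0$ such that, for all $W>0$, $\sigma\le\sigma_0$, and $n\ge n_0$,
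\[
 -\log P_{\muT}(n)\ \asymp\ \frac{n}{\sigma^2}\,\min\big\{\max\{W,1\},\,n^{\beta/2}\big\}^{2-2/\beta},
\]
with constants depending only on $\dv,\dc,A$. For each $\sigma<\sigma^*(\mutriv)$ the same estimate holds for all sufficiently large $W$ and $n$, with constants depending only on $\sigma$ and the family.
\end{corollary}

\begin{proof}
For $W\ge1$, integration gives $I_{\muT}(X)\asymp\min\{X,W\}^{(1-\beta)p}$. So~\eqref{eq:D} becomes $n\asymp\min\{D^{1/\beta},DW^{2/\beta-2}\}$, that is, $D\asymp\max\{n^\beta,nW^{2-2/\beta}\}$. For $W<1$ the normalized map agrees on $[1,\infty)$ with the map for $W=1$. Now apply Th.~\ref{th:order}(a) with $H=2$, and Th.~\ref{th:order}(b).
\end{proof}

Thus neither the code nor the noise range has to depend on $W$, and column weight three suffices at every rate. By~\eqref{eq:converse}, no family with the same degrees has an error exponent of larger order than $\sigma^{-2}W^{2-2/\beta}$ for $W\ge1$ and $\sigma\le\sigma_0$. The benefit of thresholding is also not confined to large SNR: on a well-spread family, a large enough finite $W$ gives a positive error exponent at every noise level below the threshold of the unmodified decoder.

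As a second example, take $\mu(x)=\operatorname{sign}(x)|x|^\xi$ with fixed $0<\xi\le1$. Up to constants depending on $\xi$ and the degrees,
\[
 D_\mu(n)\asymp
 \begin{cases}
  n & \text{if }\xi<\beta,\\
  n/(\log n)^{(2-\beta)/\beta} & \text{if }\xi=\beta,\\
  n^{\beta/\xi} & \text{if }\xi>\beta .
 \end{cases}
\]

Our graphs are not explicit, and we determine neither the constants in~\eqref{eq:order} nor the thresholds. We can, however, give explicit noise ranges. Say that a family has \emph{few short cycles} if, for each fixed length, it has $o(n)$ cycles of that length. In a random regular graph the expected number of such cycles is bounded~\cite{Wor}. So Th.~\ref{th:spread} and Markov's inequality provide well-spread families with few short cycles.

\begin{proposition}
\label{prop:explicit}
For a well-spread family with few short cycles, $\sigma^*(\mutriv)\ge(2\log(\dc-1))^{-1/2}$. Moreover, $\sigma^*(\mu)\ge\sigma$ for every concave $\mu$ whenever
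\[
 2\sqrt{Q(1/\sigma)\big(1-Q(1/\sigma)\big)}<\frac1{\dc-1}.
\]
\end{proposition}

\begin{proof}
See the end of Sec.~\ref{sec:proof}.
\end{proof}

For such $(3,6)$-regular families, every finite $W>0$ gives a positive error exponent when $\sigma<0.43$, and every large enough finite $W$ does so when $\sigma<0.557$. The two conditions in Prop.~\ref{prop:explicit} are those of~\cite{KV06} for the unquantized and the hard-decision channel, and we have not optimized them. For the weaker decay $\exp(-n^c)$, Halabi and Even~\cite{HE} reach $\sigma=0.735$ on $(3,6)$-regular graphs of logarithmic girth.

\section{Proof of Theorem~\ref{th:spread}}
\label{sec:spread}

On a tree, \eqref{eq:cone} forces the weight of a pseudo-codeword to grow by a factor $a$ from one tier of variable nodes to the next, while the number of nodes grows by a factor $b$. We show that the cycles of a random graph cost only a constant factor in total.

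Let $S\subseteq[n]$ have size $s\ge1$. Tier $t$ now consists of the nodes at distance $t$ from $S$. For $t\ge1$, run a breadth-first search from $S$ that processes the tiers $0,\dots,2t-1$ and examines each of their edges once. An edge that leads to a new node is a \emph{forest edge}. Any other examined edge is a \emph{surplus edge}, and $e_t(S)$ denotes their number. Tier $2l+1$ contains at most $\dv sb^l$ checks, and $\dv\dc\le3(b-1)$. So the search examines at most $3sb^t$ edges and meets at most $4sb^t$ nodes.

\begin{proposition}
\label{prop:graph}
There is an $\alpha>0$, depending only on the degrees, such that a uniformly random $(\dv,\dc)$-regular Tanner graph has the following properties with probability tending to one.
\begin{itemize}
\item[(i)] Every set of $x\le\alpha n$ nodes, of either type, spans at most $\frac{11}{10}x$ edges.
\item[(ii)] If $S\ne\emptyset$, $t\ge1$, and $|S|b^t\le\alpha n$, then $e_t(S)\le12(t+1)|S|+n\,(|S|b^t/n)^{3/2}$.
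\end{itemize}
\end{proposition}

\begin{proof}
We use the configuration model, which matches the $\dv n$ sockets on the two sides uniformly at random. The result is a simple graph with probability bounded away from zero, and it is then uniformly distributed~\cite{McK,Wor}. So it suffices to prove the claim in this model.

Property (i) is standard. There are at most $(2en/x)^x$ sets of $x$ nodes. Each has at most $\dc x$ sockets, so for $\dc x\le n$ it spans more than $\frac{11}{10}x$ edges with probability at most $2^{\dc x}(\dc x/n)^{11x/10}$. The union bound is $\sum_{1\le x\le\alpha n}\big(C(x/n)^{1/10}\big)^x$, which tends to zero if $\alpha$ is small.

For (ii), fix $S$ and $t$, and put $\nu\defeq sb^t/n\le\alpha$. Reveal the matching during the search. Given the past, each examined edge is a surplus edge with probability at most $4\dc\nu n/(\dv n-3\nu n)\le2\dc\nu$. So $e_t(S)$ is stochastically dominated by a binomial variable with mean at most $6\dc n\nu^2$. Let $y\defeq12(t+1)s+n\nu^{3/2}$. If $\alpha$ is small, the Chernoff bound gives
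\[
 \Pr[e_t(S)\ge y]\le\Big(\frac{6e\dc n\nu^2}{y}\Big)^{y}\le\nu^{y/4}\le\nu^{3(t+1)s}\le(s/n)^{3s}.
\]
The last step uses $\nu\le1/b$, which implies $\nu^{t+1}\le\nu b^{-t}=s/n$. There are at most $(en/s)^s$ sets of size $s$ and at most $\log_bn$ values of $t$. So (ii) fails with probability at most $\log_bn\cdot\sum_{1\le s\le\alpha n}(es^2/n^2)^s=O(n^{-2}\log n)$.
\end{proof}

From now on we fix a graph with properties (i) and (ii). Given $S$ and $\vo\in\Omega$, let $B_t$ be the set of variable nodes in the tiers up to $2t$, and let $w_t$ be the weight of tier $2t$. The first lemma gives some growth, though not at the right rate.

\begin{lemma}
\label{lem:crude}
If $t\ge1$ and $4|S|b^t\le\alpha n$, then $\omega(B_t)\ge\frac75\,\omega(B_{t-1})$ and $w_t\ge\frac25\big(\frac75\big)^{t-1}\omega(S)$.
\end{lemma}

\begin{proof}
Let $\Gamma\defeq N(B_{t-1})$, so that $N(\Gamma)=B_t$. For $j\in\Gamma$ put $M_j\defeq\max_{i\in N(j)}\omega_i$, and let $M\defeq\sum_{j\in\Gamma}M_j$. For $z>0$ define
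\[
 U_z\defeq\{i\in B_{t-1}:\omega_i>z\},\qquad U'_z\defeq\{i\in B_t:\omega_i>z\},\qquad\Gamma_z\defeq\{j\in\Gamma:M_j>z\}.
\]
Together these sets contain at most $\alpha n$ nodes.

Every edge at $U_z$ ends in $\Gamma_z$. So (i) gives $3|U_z|\le\frac{11}{10}(|U_z|+|\Gamma_z|)$. Integrating over $z$, we get $M\ge\frac{19}{11}\,\omega(B_{t-1})$.

Every edge between $U'_z$ and $\Gamma$ also ends in $\Gamma_z$. So there are at most $\frac{11}{10}(|U'_z|+|\Gamma_z|)$ such edges. Integrating over $z$ and using~\eqref{eq:cone}, we get
\[
 2M\le\sum_{j\in\Gamma}\omega(N(j))\le\tfrac{11}{10}\big(\omega(B_t)+M\big).
\]
Hence $\omega(B_t)\ge\frac9{11}M\ge\frac{171}{121}\,\omega(B_{t-1})\ge\frac75\,\omega(B_{t-1})$. The second claim follows by iteration, since $w_t=\omega(B_t)-\omega(B_{t-1})$.
\end{proof}

The second lemma gives the right rate, with an error term.

\begin{lemma}
\label{lem:fine}
For every $t\ge1$ there is a set $F_t\subseteq[n]$ with $|F_t|\le\dc\,e_{t+1}(S)$ and $w_{t+1}\ge a\big(w_t-\omega(F_t)\big)$.
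\end{lemma}

\begin{proof}
Consider the search that defines $e_{t+1}(S)$. Let $F_t$ consist of the nodes in tier $2t$ that are adjacent to a check with a surplus edge. Any other node $i$ in tier $2t$ has $a$ children in the forest, and each of these has $q$ children. By~\eqref{eq:cone}, the grandchildren of $i$ have total weight at least $a\omega_i$. Distinct nodes have disjoint sets of grandchildren.
\end{proof}

We control the error term by the same quantity that we want to bound. Let $\Phi$ be the maximum of $\omega(S)/(|S|/n)^\gamma$ over all $\vo\in\Omega$ and $S\ne\emptyset$. Fix $\vo$ and $S$ that attain it, and put $\delta\defeq|S|/n$. We will choose an integer $t_0\ge1$ and a number $0<\nu_0\le\alpha/4$, both depending only on the degrees, and show that
\begin{equation}
 \Phi\le A\defeq\big(b^{t_0+1}/\nu_0\big)^\gamma .
 \label{eq:Phi}
\end{equation}

If $\delta b^{t_0+1}>\nu_0$, this follows from $\Phi\le\delta^{-\gamma}$. Otherwise, let $T>t_0$ be the largest integer with $\delta b^T\le\nu_0$. Iterating Lemma~\ref{lem:fine} and using $w_T\le1$, we find
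\begin{equation}
 a^{t_0-T}\ge w_{t_0}-\sum_{t=t_0}^{T-1}a^{t_0-t}\,\omega(F_t).
 \label{eq:iterate}
\end{equation}
For $t<T$, the definition of $\Phi$, property (ii), and the subadditivity of $x\mapsto x^\gamma$ give
\[
 \omega(F_t)\le\Phi\Big(\frac{\dc\,e_{t+1}(S)}{n}\Big)^\gamma
 \le C\,\Phi\,\delta^\gamma\Big((t+2)^\gamma+a^{t+1}\big(\delta b^{t+1}\big)^{\gamma/2}\Big).
\]
So the sum in~\eqref{eq:iterate} is at most $C_1\Phi\delta^\gamma\big(t_0+a^{t_0}\nu_0^{\gamma/2}\big)$, where $C_1$ does not depend on $t_0$ or $\nu_0$. With Lemma~\ref{lem:crude} and $\omega(S)=\Phi\delta^\gamma$, this yields
\[
 a^{t_0-T}\ge\Phi\,\delta^\gamma\Big(\tfrac25\big(\tfrac75\big)^{t_0-1}-C_1t_0-C_1a^{t_0}\nu_0^{\gamma/2}\Big).
\]
Choose first $t_0$ large and then $\nu_0$ small, so that the bracket is at least $1$. By the maximality of $T$ we have $a^{-T}\le(b\delta/\nu_0)^\gamma$. This proves~\eqref{eq:Phi}, and with it Th.~\ref{th:spread}.

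\section{Proof of Theorems~\ref{th:test} and~\ref{th:order}}
\label{sec:proof}

The proof has two steps. We first show that a positive expected margin can only be destroyed by extra noise of energy at least $cD_\mu(n)$. We then show that the expected margin is positive in each case of Th.~\ref{th:order}. Except in the proof of Th.~\ref{th:test}(a), all graphs in this section are $A$-spread, and constants may depend on $A$. We write $[\vf]_r\defeq(\frac1n\sum_i|f_i|^r)^{1/r}$ and $\rho\defeq2/\gamma>4$.

\begin{lemma}
\label{lem:holder}
Let $\vo\in\Omega$.
\begin{itemize}
\item[(i)] For all $\vf\in\R^n$ we have $\sum_i\omega_i|f_i|\le C[\vf]_\rho$. Consequently, $|m(\vf)-m(\vg)|\le C[\vf-\vg]_\rho$.
\item[(ii)] If $\mu$ is admissible, $\kappa\le b^{-2}$, and $\|\vD\|_2^2\le\kappa D_\mu(n)$, then $\sum_{i:|\Delta_i|>1}\omega_i\,\mu(|\Delta_i|)\le C\kappa^\gamma$.
\end{itemize}
\end{lemma}

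\begin{proof}
(i) The $s$-th largest entry of $\vo$ is at most $As^{\gamma-1}n^{-\gamma}$. The conjugate exponent $\rho'$ of $\rho$ satisfies $(1-\gamma)\rho'<1$. Summing over $s$ gives $\|\vo\|_{\rho'}\le Cn^{-1/\rho}$, and H\"older's inequality applies.

(ii) We may assume that $\kappa D>1$, since otherwise the sum is empty. Let $K\defeq\lceil\log_b(\kappa D)\rceil$, so that $b^{K+1}\le D$. For $1\le k\le K$, let $n_k$ be the number of $i$ with $b^{k-1}<\Delta_i^2\le b^k$. Then $\sum_kn_kb^k\le b\kappa D$. By the spread property and H\"older's inequality, the sum is at most
\[
 A\sum_{k=1}^K\mu(b^{k/2})\Big(\frac{n_k}{n}\Big)^\gamma
 =A\sum_{k=1}^Ku_k\Big(\frac{n_kb^k}{n}\Big)^\gamma
 \le A\,J_K^{1-\gamma}\Big(\frac{b\kappa D}{n}\Big)^\gamma .
\]
By~\eqref{eq:IJ} we have $J_K\le CI_\mu(\sqrt D)$, and~\eqref{eq:D} completes the proof.
\end{proof}

We will often combine part (i) with Jensen's inequality in the form $\E[\vf]_\rho^2\le(\frac1n\sum_i\E|f_i|^\rho)^{2/\rho}$.

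\begin{proposition}
\label{prop:upper}
Let $\mu\in\cM_H$, $\sigma\le\bar\sigma$, and $0<\varepsilon\le1$. Suppose that
\begin{equation}
 \E\,m\big(\mu(\vl-\varepsilon\one)\big)\ge\varepsilon .
 \label{eq:margin}
\end{equation}
Then $P_\mu(n)\le C\exp\big(-cD_\mu(n)/\sigma^2\big)$, where $c$ and $C$ depend only on $\dv,\dc,A,H,\bar\sigma,\varepsilon$.
\end{proposition}

\begin{proof}
All constants in this proof may depend on the listed parameters. Let $Y\defeq m(\mu(\vl-\varepsilon\one))$. By Lemma~\ref{lem:holder}(i), $\E Y^2\le C$. The Cauchy--Schwarz inequality gives $\varepsilon\le\varepsilon/2+(C\Pr[Y\ge\varepsilon/2])^{1/2}$, so $\Pr[Y\ge\varepsilon/2]\ge2c_0$ for a constant $c_0>0$. By Markov's inequality there is a constant $L$ such that the set
\[
 \mathcal G\defeq\big\{\vl:\ m(\mu(\vl-\varepsilon\one))\ge\varepsilon/2,\ \ [\one+|\vl|]_{2\rho}\le L\big\}
\]
has probability at least $c_0$.

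Let $\vl\in\mathcal G$ and $\|\vD\|_2^2\le\kappa D$, where $4\kappa\le b^{-2}$. The set $S\defeq\{i:|\Delta_i|>\varepsilon\}$ has at most $\kappa n/\varepsilon^2$ elements. For $i\notin S$ we have $\mu(\lambda_i+\Delta_i)\ge\mu(\lambda_i-\varepsilon)$. For $i\in S$ we distinguish whether or not $|\Delta_i|\le1+|\lambda_i|$, and get
\[
 \mu(\lambda_i-\varepsilon)-\mu(\lambda_i+\Delta_i)\le\mu(|\lambda_i|)+\mu(|\lambda_i|+|\Delta_i|)
 \le3H(1+|\lambda_i|)+\mu(2|\Delta_i|)\,1_{\{2|\Delta_i|>1\}} .
\]
By Lemma~\ref{lem:holder}(i) and the Cauchy--Schwarz inequality, $\sum_{i\in S}\omega_i(1+|\lambda_i|)\le CL(|S|/n)^{1/(2\rho)}$ for all $\vo\in\Omega$. Applying Lemma~\ref{lem:holder}(ii) to $2\vD$, we conclude that
\[
 m\big(\mu(\vl+\vD)\big)\ge\varepsilon/2-C\kappa^{1/(2\rho)}-C\kappa^\gamma .
\]
Fix a constant $\kappa>0$ for which the right-hand side is positive. The set $\mathcal F$ of LLR vectors on which the decoder fails then has Euclidean distance at least $\sqrt{\kappa D}$ from $\mathcal G$.

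Gaussian concentration~\cite{Mau} states that, for a Gaussian vector with independent coordinates of variance $\sigma^2$, any two Borel sets $\mathcal F,\mathcal G$ at distance at least $d$ satisfy $\Pr[\mathcal F]\Pr[\mathcal G]\le e^{-d^2/(4\sigma^2)}$. Hence $P_\mu(n)\le c_0^{-1}e^{-\kappa D/(4\sigma^2)}$.
\end{proof}

It remains to verify~\eqref{eq:margin}. The idea of trading noise for margin is that of the LP excess lemma of~\cite{BGU}. The scaling identity in case (b) below is due to Bazzi and Abou-Faycal~\cite{BAF}.

\begin{proposition}
\label{prop:margin}
For a well-spread family, \eqref{eq:margin} holds in each of the following cases:
\begin{itemize}
\item[(a)] for all $\mu\in\cM_H$, all $\sigma\le\sigma_0(\dv,\dc,A,H)$, and all $n$, with $\varepsilon=1/(2H)$;
\item[(b)] for fixed $\sigma<\sigma^*(\mutriv)$, all maps $\muT$ with $W_0\le W\le\infty$, and all $n\ge n_0$, with suitable $W_0,n_0,\varepsilon$;
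\item[(c)] for fixed concave $\mu$, fixed $\sigma<\sigma^*(\mu)$, and all $n\ge n_0$, with suitable $n_0,\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $\mu(\lambda_i-\varepsilon)\ge2\varepsilon-g_i$, where $g_i\defeq\big(1+H(2+|\lambda_i|)\big)1_{\{\lambda_i<1-\varepsilon\}}$. So the expected margin is at least $2\varepsilon-C(\E g_1^\rho)^{1/\rho}$, and $\E g_1^\rho\to0$ as $\sigma\to0$.

For the other two cases, note that if $\mu$ is concave and $\sigma<\sigma^*(\mu)$, then the error probability tends to zero at some $\sigma'>\sigma$. The margin has a bounded second moment, so the Cauchy--Schwarz inequality gives
\begin{equation}
 \E\,m\big(\mu(\one+\sigma'\mathbf Z)\big)\ge-o(1).
 \label{eq:weak}
\end{equation}

(b) Use~\eqref{eq:weak} for $\mutriv$. Since $m(\one+\sigma\mathbf Z)=1-\frac{\sigma}{\sigma'}+\frac{\sigma}{\sigma'}\,m(\one+\sigma'\mathbf Z)$, we get $\E\,m(\vl)\ge1-\sigma/\sigma'-o(1)$. Moreover, $|\muT(\lambda_i-\varepsilon)-\lambda_i|\le\varepsilon+(|\lambda_i|-W)_+$. The claim follows from Lemma~\ref{lem:holder}(i) if $\varepsilon$ is small and $W_0\ge1$ is large.

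(c) By (b) we may assume $\mu\ne\mutriv$. Concavity then implies $\mu(x)<x$ for all large $x$. Let $X\defeq\mu(1+\sigma Z)$ and $X'\defeq\mu(1+\sigma'Z)$, and put
\[
 G(t)\defeq\E(t-X')_+-\E(t-X)_+ .
\]
We claim that $G\ge0$ everywhere and that $\inf_{t\ge-1/2}G(t)>0$.

For $s\ge0$ let $h(s)\defeq\mu(1+s)+\mu(1-s)$. By concavity, $h$ is non-increasing on $[0,1]$, and also on $[1,\infty)$, where it equals $\mu(s+1)-\mu(s-1)$. Furthermore $h(0+)=2$, and $h(s)\le2\mu(s-1)/(s-1)<2$ for large $s$. The function
\[
 \psi_t(s)\defeq\big(t-\mu(1+s)\big)_++\big(t-\mu(1-s)\big)_+=\max\{0,\ t-\mu(1-s),\ 2t-h(s)\}
\]
is therefore non-decreasing in $s$. Hence $G(t)=\frac12\E\big[\psi_t(\sigma'|Z|)-\psi_t(\sigma|Z|)\big]\ge0$, with strict inequality unless $\psi_t$ is constant on $(0,\infty)$. Now $\psi_t(0+)=2(t-1)_+$. For $-\frac12\le t\le1$ we have $\psi_t(2)\ge t+1>0$. For $t\ge1$ and large $s$ we have $\psi_t(s)\ge2t-h(s)>2(t-1)$. So the continuous function $G$ is positive on $[-\frac12,\infty)$. Its limit at infinity is $\frac12\E[h(\sigma|Z|)-h(\sigma'|Z|)]>0$. This proves the claim.

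Choose $\eta>0$ with $\eta\,\E|X'+\frac12|\le\inf_{t\ge-1/2}G(t)$, and let $\tilde X\defeq X'+\eta(X'+\frac12)$. Then
\[
 \E(t-X)_+\le\E(t-\tilde X)_+\qquad\text{for all }t\in\R .
\]
For $t\ge-\frac12$ this holds by the choice of $\eta$. For $t<-\frac12$ it holds because $(t-\tilde X)_+\ge(t-X')_+$ and $G(t)\ge0$. These inequalities imply $\E\varphi(X)\ge\E\varphi(\tilde X)$ for every concave non-decreasing Lipschitz function $\varphi$~\cite[Sec.~4.A]{SS}. We apply this to $m$, replacing one independent coordinate at a time. With~\eqref{eq:weak} we obtain
\[
 \E\,m(\mu(\vl))\ge(1+\eta)\,\E\,m\big(\mu(\one+\sigma'\mathbf Z)\big)+\eta/2\ge\eta/2-o(1).
\]
Finally, $\E|\mu(\lambda_1)-\mu(\lambda_1-\varepsilon)|^\rho\to0$ as $\varepsilon\to0$, by dominated convergence. So Lemma~\ref{lem:holder}(i) gives~\eqref{eq:margin} for small $\varepsilon$ and large $n$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:order}]
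The right inequality in~\eqref{eq:order} follows from~\eqref{eq:converse}. The left one follows from Props.~\ref{prop:upper} and~\ref{prop:margin}. By~\eqref{eq:Dlarge}, the prefactor in Prop.~\ref{prop:upper} is absorbed into the exponent for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:test}]
(a) Here $D_\mu(n)=o(n)$. Apply Th.~\ref{th:lower} with $Y=\mu(y)$ for a fixed $y\ge1$. The event in that theorem occurs whenever all $\lambda_i\le y$. So
\[
 \limsup_{n\to\infty}-\tfrac1n\log P_\mu(n)\le-\log\Big(1-Q\Big(\frac{y-1}{\sigma}\Big)\Big),
\]
and the right-hand side tends to zero as $y\to\infty$.

(b) By~\eqref{eq:IJ} the $u_k$ are bounded. So $\mu(x)=O(x^\beta)$ as $x\to\infty$, and $\mu$ lies in some $\cM_H$. Since $D_\mu(n)\ge n\,I_\mu(\infty)^{-(2-\beta)/\beta}$, the claims follow from parts (a) and (c) of Th.~\ref{th:order}.
\end{proof}

We close with the explicit noise ranges. The proof uses the min-sum recursion of~\cite{KV06,ADS,HE}, with the spread property in place of large girth.

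\begin{proof}[Proof of Prop.~\ref{prop:explicit}]
Let $\mu$ be concave, and suppose that
\begin{equation}
 \E\,e^{-\theta\mu(\lambda_1)}<1/q\qquad\text{for some }\theta>0 .
 \label{eq:chernoff}
\end{equation}
We show that~\eqref{eq:margin} holds for some $\varepsilon$ and all large $n$. Then $\sigma\le\sigma^*(\mu)$ by Prop.~\ref{prop:upper} and~\eqref{eq:Dlarge}.

Put $X_i\defeq\mu(\lambda_i-\varepsilon)-2\varepsilon$, with $\varepsilon$ so small that $\E e^{-\theta X_i}\le1/q$. On the edges $(i,j)$ define
\[
 Y^0_{ij}\defeq X_i,\qquad
 Y^t_{ij}\defeq X_i+\sum_{j'\in N(i)\setminus\{j\}}\ \min_{i'\in N(j')\setminus\{i\}}Y^{t-1}_{i'j'} .
\]
For $\vo\in\Omega$, a check $j$, and any reals $y_i$, we have
\[
 \sum_{i\in N(j)}\omega_i\min_{i'\in N(j)\setminus\{i\}}y_{i'}\le\sum_{i\in N(j)}\omega_iy_i .
\]
Indeed, if $y_{i_1}\le y_{i_2}$ are the two smallest values, the right side exceeds the left by at least $(y_{i_2}-y_{i_1})\big(\omega(N(j)\setminus\{i_1\})-\omega_{i_1}\big)\ge0$. Induction on $t$ now gives
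\[
 \sum_{(i,j)}\omega_iY^t_{ij}\le\dv(1+a+\dots+a^t)\ip{\mathbf X}{\vo}.
\]
By Lemma~\ref{lem:holder}(i), $m(\mathbf X)\ge-Ca^{-t}[\vg]_\rho$, where $g_i\defeq\max_{j\in N(i)}(-Y^t_{ij})_+$.

If the neighborhood of $i$ of radius $2t$ is a tree, then $\E e^{-\theta Y^t_{ij}}\le1/q$. This follows by induction, using independence and bounding $e^{-\theta\min}$ by the sum of the $q$ exponentials. For such $i$, the moment $\E g_i^\rho$ is bounded independently of $t$ and $n$. For fixed $t$ there are only $o(n)$ other nodes, and for them $\E g_i^\rho$ is bounded independently of $n$. Letting first $n$ and then $t$ tend to infinity, we get $\liminf_n\E\,m(\mathbf X)\ge0$. This implies~\eqref{eq:margin} for large $n$.

It remains to check~\eqref{eq:chernoff}. For $\mutriv$, the choice $\theta=\sigma^{-2}$ gives the value $e^{-1/(2\sigma^2)}$, which proves the first claim. For any odd $\mu$,
\[
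 \E\,e^{-\theta\mu(\lambda_1)}=\frac{2}{\sigma\sqrt{2\pi}}\int_0^\infty e^{-(x^2+1)/(2\sigma^2)}\cosh\big(\theta\mu(x)-x/\sigma^2\big)\,dx .
\]
Write $Q_0\defeq Q(1/\sigma)$ and $\theta_0\defeq\frac12\log\frac{1-Q_0}{Q_0}$. For the sign map and $\theta=\theta_0$, the expectation equals $2\sqrt{Q_0(1-Q_0)}$. For concave $\mu$, take $\theta\defeq\theta_0/\mu(\sigma^2\theta_0)$. Then $\theta\mu(x)$ lies between $\theta_0$ and $x/\sigma^2$ for all $x>0$. So the expectation is at most $2\sqrt{Q_0(1-Q_0)}$, which proves the second claim.
\end{proof}

\end{document}
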